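\documentclass{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[titletoc,title]{appendix}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{appxthm}[lemma]{Theorem}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vrho}{\boldsymbol{\rho}}
\newcommand{\vnu}{\boldsymbol{\nu}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vdel}{\boldsymbol{\delta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ex}{\mathbb{E}}
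\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\title{Dictionary Learning by Dynamical Neural Networks\\ Converges from Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spiking network with top-down feedback can be trained for $\ell_1$ dictionary learning using only local information. Lin and Tang proved that this network computes the true gradient in the limit of long runs, provided that its currents and inter-spike intervals stay bounded and its weights are symmetric and nearly consistent. They left open whether these conditions hold, and whether learning converges. We first remove both assumptions on the trajectory, under an explicit condition on the weights. We then give the coding neurons a refractory period and remove the assumptions on the weights as well. From \textit{any} non-negative initial weights and at \textit{any} feedback strength in $(0,1)$, the Lin--Tang weight updates, applied after runs of random length, converge almost surely to the set of KKT points of the learning problem. A local variant of the updates attains a squared stationarity residual of $O(K^{-1/4})$ after $K$ images, and $O(K^{-1/2})$ for elastic-net codes. We assume neither a generative model nor persistent excitation of the lateral weights.
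\end{abstract}

\section{Introduction}

Neurons that exchange spikes can solve an optimization problem without a central processor. Sparse coding is the standard example: when the weights are derived from a dictionary, the spike rates approach the sparse code of the input~\cite{rozell,shapero,tld}. Each neuron stores only its incoming weights, which makes such networks a good fit for neuromorphic hardware~\cite{loihi}.

Learning the dictionary $D$ in the same way is harder. Building on~\cite{lin}, Lin and Tang~\cite{lt} use feedforward weights $F$, feedback weights $B$, and a matrix $H$ of lateral weights and thresholds. Ideally $F^T=B=D$ and $H=FB$. The network is run once without feedback and once with it. Their Theorems 2 and 3 show that, near the ideal configuration, the two runs yield the sparse code and the learning gradients. However, each update of $D$ moves the target $FB$, which no neuron can compute, so $H$ lags behind. The theorems therefore need not apply to the weights that learning produces.

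In this work we extend the gradient guarantee to the whole learning process and prove that the process converges. We do not try to show that $H-FB$ is small, because the learning rule corrects this matrix only along the codes that occur. We show instead that the error of the code depends on $H-FB$ only along those same directions.

\subsection{Related Work}

A convergence theory for this network has to settle two questions:
\begin{itemize}
\setlength{\itemsep}{0pt}
\item What do the spike rates compute, in finite time, when the weights match no dictionary?
\item Do the local rules remove the resulting error fast enough for learning to converge?
\end{itemize}

One line of work studies fixed weights. Tang, Lin and Davies~\cite{tld} prove convergence of an inhibitory network, assuming bounded inter-spike intervals; see also~\cite{pehlevan,du}. Chou, Chung and Lu~\cite{ccl} obtain rates for networks with instantaneous synapses and exact Gram-matrix weights. The closest work is~\cite{lt}. It allows feedback and a small inconsistency, retains the assumption of~\cite{tld}, and also assumes bounded currents. Its authors state that they cannot establish boundedness a priori.

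A second line studies learning. Convergence results for Hebbian/anti-Hebbian networks~\cite{cbr,ll} concern linear neurons that learn a principal subspace. The neural algorithm of~\cite{agmm} recovers a dictionary under a generative model from a good initialization. Online methods~\cite{mbps,al} reach stationary points, but they use centrally computed exact codes. We know of no earlier convergence proof for the learning process of~\cite{lt}.

\subsection{Contributions}

Theorem~\ref{thm:bounded} proves boundedness under an explicit condition on the weights, for the unmodified neurons of~\cite{lt}. Theorems~\ref{thm:code} and~\ref{thm:signals} are finite-time versions of Theorems 2 and 3 of~\cite{lt}, valid for all non-negative weights when the coding neurons have a refractory period. Our main results are Theorems~\ref{thm:track}--\ref{thm:rate}. They show that the network's gradients become accurate on average during learning, that learning converges almost surely, and that a variant does so at a polynomial rate. Section~\ref{sec:disc} lists how our procedure differs from that of~\cite{lt}.

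Several tools are borrowed. The energy estimate behind Theorem~\ref{thm:code} adapts Tanaka's inequality for reflected paths~\cite{tanaka}, and the view of spikes as reflections appears in~\cite{ccl}. Theorem~\ref{thm:track} uses the worst-case analysis of the least-mean-squares rule with a moving target~\cite{clw,hw}. The final optimization steps follow~\cite{ddkl,dd}.

\section{Background}

\subsection{Spiking Neuron Model and Network Dynamics}

The network has $M$ input neurons and $N$ coding neurons. The weights $F\in\reals^{N\times M}$, $B\in\reals^{M\times N}$ and $H\in\reals^{N\times N}$ are entrywise non-negative. Write $H=W+\Theta$, where $\Theta=\mathrm{diag}(\theta_i)$ holds the coding thresholds and $W$ has zero diagonal. Input neurons have threshold $1$. Given an image $\vx\ge0$, a scaling vector $\vs>0$, a penalty $\lambda_1>0$ and a feedback strength $\gamma\in[0,1)$, the currents are
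\begin{equation}\label{eq:currents}
\text{input: }(1-\gamma)\vx+\gamma B\vz(t),\qquad
\text{coding: }-(1-\gamma)\lambda_1\vs+F\vz^{\rm in}(t)-W\vz(t).
\end{equation}
Here $\vz$ and $\vz^{\rm in}$ are the coding and input spike trains filtered by the kernel $e^{-t}$. A potential integrates its current. On reaching the threshold, it emits a spike and drops by the threshold. Every run starts from rest.

We allow the coding neurons a refractory period $1/R$. Such a neuron fires whenever its potential is at least $\theta_i$ and at least $1/R$ has passed since its last spike. It keeps integrating in the meantime. The neuron of~\cite{lt} is the case $R=\infty$, $\theta_i>0$. If the coding currents of that network never exceed $R\theta_i$, a refractory period $1/R$ changes none of its spikes. Thus finite $R$ covers every trajectory considered in~\cite{lt}.

\begin{theorem}\label{thm:bounded}
Let $R=\infty$ and $A=H-\gamma FB$. If
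\[
\sigma:=\min_j\Big(A_{jj}-\sum_{i\ne j}[-A_{ij}]_+\Big)>0,
\]
then the network is defined for all time and its currents are bounded. This holds in particular if $\|H-FB\|_1<(1-\gamma)\min_j(FB)_{jj}$. For $N=1$ and $F\vx>\lambda_1s_1$, the condition $\sigma>0$ is also necessary.
\end{theorem}

Here $[\cdot]_+$ is the entrywise positive part, and $\|\cdot\|_1$ of a matrix is its largest absolute column sum. Unmarked norms are Euclidean or Frobenius. All proofs are in the Appendix.

\subsection{Local Measurements}

Over a time window, let $\va_\gamma$ and $\vb_\gamma$ be the spike rates of the coding and input neurons. Let $\ve_\gamma$ be the average coding current minus $\Theta\va_\gamma$. We write $\va_\gamma(t)$ when the window is $[0,t)$. From runs at $\gamma=0$ and $\gamma=\kappa\in(0,1)$, Lin and Tang form
\begin{equation}\label{eq:signals}
\vg_D=\vb_\kappa-\vb_0,\qquad
\vg_H=(1-\kappa)H(\va_0-\va_\kappa)+(1-\kappa)\ve_0-\ve_\kappa .
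\end{equation}
Each neuron can obtain the entries it needs from its own state, its incoming weights and the spikes it receives.

\section{Dictionary Learning}

Given images $\vx^{(1)},\dots,\vx^{(P)}\ge0$, we minimize over $D\ge0$ the function
\begin{equation}\label{eq:problem}
f(D)=\frac1P\sum_{p}\min_{\va\ge0}l(D,\vx^{(p)},\va),\quad
l(D,\vx,\va)=\tfrac12\|\vx-D\va\|^2+\lambda_1\vs^T\va+\tfrac{\lambda_2}2\|D\|^2+\tfrac{\lambda_3}2\|\va\|^2,
\end{equation}
where $\lambda_2>0$ and $\lambda_3\in[0,1]$. The problem of~\cite{lt} is $\lambda_3=0$, and we denote its loss by $l_0$. Comparison with $\va=0$ shows that every optimal code satisfies $\lambda_1\vs^T\va^*\le\frac12\|\vx\|^2$. Unless stated otherwise, $R$ is finite and
\begin{equation}\label{eq:R}
R\ \ge\ 1+\frac{\max_p\|\vx^{(p)}\|^2}{2\lambda_1\min_is_i}.
\end{equation}
Then all optimal codes lie in $[0,R-1]^N$, whatever the dictionary.

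The letter $C$ and the notation $O(\cdot)$ stand for constants that depend only on $M,N,R,\lambda_1,\lambda_2,\vs$, the feedback strength, and bounds on the norms of the images and weights. In statements about learning, they depend on the \emph{initial} weights only, and also on the learning rate $\eta_H$. They do not depend on $P$, $\lambda_3$, the run lengths or the number of iterations.

\subsection{Sparse Coding -- Certifying $\va$}

We regard $D=B$ as the network's dictionary, and set
\[
E=H-FB-(1-\gamma)\lambda_3I,\qquad \omega=\|F-D^T\|,\qquad
\gap(\va)=l(D,\vx,\va)-\min_{\va'\ge0}l(D,\vx,\va').
\]

\begin{theorem}\label{thm:code}
For all non-negative $F,B,H$ and all $\gamma\in[0,1)$ the following hold.
\begin{enumerate}
\item[(a)] For every integer $T\ge1$,
\[
\gap(\va_\gamma(T))\le\frac CT\sum_{t=1}^T\Big(\|E\va_\gamma(t)\|+\omega+\frac1t\Big).
\]
\item[(b)] Let $\lambda_3>0$. Split $[0,T)$ into $J$ windows of length $h\ge1$, with coding rates $\va^1,\dots,\va^J$. Then
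\[
\|\va_\gamma(T)-\va^*\|^2\le\frac C{\lambda_3^2}\Big(\frac1J\sum_{j=1}^J\|E\va^j\|^2+\omega^2\Big)+\frac C{\lambda_3J}.
\]
\end{enumerate}
\end{theorem}

The matrix $E$ need not be small or symmetric, and the rates need not converge. Only the action of $E$ on the rates that actually occur has to be small. When $E$ itself is small, we obtain the conclusion of~\cite[Theorem 2]{lt} for the original neurons, with no assumption on the trajectory.

\begin{corollary}\label{cor}
Let $R=\infty$, $\lambda_3=0$ and $F^T=B=D$. Suppose that $d=\min_j(D^TD)_{jj}>0$ and $\|E\|_1\le(1-\gamma)d/2$. Put $\epsilon_T^2=\|E\|+(1+\log T)/T$. Then $\gap(\va_\gamma(T))\le C\epsilon_T^2$ for $T\ge1$. For large $T$, the rate $\va_\gamma(T)$ is within $c/T$ of an exact optimal code for a scaling $\tilde\vs$ with $\|\tilde\vs-\vs\|\le C\epsilon_T$. Here $C$ depends on $d$ in place of $R$, and $c$ depends on the instance.
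\end{corollary}

\subsection{Dictionary Adjustment -- Tracking $FB$ with $H$}

The neurons can measure the quantity that controls Theorem~\ref{thm:code}.

\begin{theorem}\label{thm:signals}
For all non-negative $F,B,H$ and every window of length $h\ge1$,
\[
\|\vg_D-\kappa(B\va_\kappa-\vx)\|\le\frac Ch,\qquad
\|\vg_H-\kappa(H-FB)\va_\kappa\|\le\frac{C(1+\|H\|)}h,
\]
where $C$ does not depend on $H$.
\end{theorem}

Algorithm~\ref{alg} gives the learning process. For $J=1$ and $\lambda_3=0$, its weight updates are exactly those of~\cite{lt}.

\begin{algorithm}[h]
\caption{Dictionary Learning}\label{alg}
\begin{algorithmic}
\STATE \emph{Initialization:} Any non-negative $F,B,H$.
\FOR{$k=1,2,\dots$}
\STATE 1. \emph{Input:} Draw $\vx_k$ uniformly from the images, independently of the past.
\STATE 2. \emph{Coding:} Run the network at $\gamma=0$ and at $\gamma=\kappa$, each for $J$ windows of length $h_k$.
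\STATE 3. \emph{Measurement:} Take $\va_k=\va_\kappa$ and $\vg_D$ over the whole run, and $\va^j=\va_\kappa$ and $\vg_H^j$ over window $j$. Set
\[
G_k=\kappa^{-1}\vg_D\va_k^T,\qquad
\Gamma_k=\frac1J\sum_{j}\big(\kappa^{-1}\vg_H^j-(1-\kappa)\lambda_3\va^j\big)(\va^j)^T .
\]
\STATE 4. \emph{Update:}
\begin{gather*}
B\gets[(1-\eta_k\lambda_2)B-\eta_kG_k]_+,\qquad F\gets[(1-\eta_k\lambda_2)F-\eta_kG_k^T]_+,\\
H\gets[(1-2\eta_k\lambda_2)H-\eta_H\Gamma_k]_+ .
\end{gather*}
\ENDFOR
\end{algorithmic}
\end{algorithm}

We always take $\eta_k$ deterministic and non-increasing, with
\begin{equation}\label{eq:steps}
0<\eta_k\le\min\Big(1,\frac1{4\lambda_2}\Big),\qquad 0<\eta_H\le\frac1{2N(R+1)^2},\qquad h_k\ge\frac{C_0}{\eta_k}.
\end{equation}
The constant $C_0\ge2$ is fixed in Appendix~\ref{app:track}. We study two schedules.

\textbf{Schedule A (original updates).} Take $\lambda_3=0$, $J=1$, $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. Draw $h_k$ independently and uniformly from $\{L_k+1,\dots,L_k^2\}$, where $L_k=\lceil C_0/\eta_k\rceil$.

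\textbf{Schedule B (windowed updates).} For a horizon of $K\ge16\lambda_2^2$ images, take $\lambda_3\in(0,1]$, $\eta_k=K^{-1/2}$, $J=\lceil\sqrt K\rceil$ and $h_k=C_0\sqrt K$.

Let $D_k=B_k$, $E_k$ and $\omega_k$ refer to the weights at the start of iteration $k$, with $\gamma=\kappa$. Let $\gap_k$ be the gap of $\va_k$, and put $\varepsilon_k^2=\frac1J\sum_j\|E_k\va^j\|^2$. The gradient that the network uses is $V_k=G_k+\lambda_2D_k$.

\begin{theorem}\label{thm:track}
Assume~\eqref{eq:steps}. For every sequence of images and run lengths, the weights stay bounded by $C$, and
\begin{equation}\label{eq:track}
\sum_{k\le K}\eta_k(\varepsilon_k^2+\omega_k^2)\le C\Big(1+\sum_{k\le K}\eta_k^2\Big)\quad\text{for all }K.
\end{equation}
Under Schedule A, $\sum_k\eta_k\Ex[\gap_k^2]<\infty$. Under Schedule B, with $\va_k^*$ the optimal code of $\vx_k$ in $D_k$,
\begin{equation}\label{eq:graderr}
\frac1K\sum_{k\le K}\|V_k-\nabla_Dl(D_k,\vx_k,\va_k^*)\|^2\le\frac C{\lambda_3^2\sqrt K}.
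\end{equation}
\end{theorem}

\subsection{Discussions}\label{sec:disc}

\textbf{Refractory period.} By the last part of Theorem~\ref{thm:bounded}, arbitrary weights can make the original network diverge. The refractory period prevents this, although it does not make the code correct. That is achieved by learning $H$. If $\sigma>0$ and $R$ is large enough, the refractory period is never engaged.

\textbf{Run lengths.} Theorem~\ref{thm:code}(a) involves $E\va_\kappa(t)$ throughout the run, whereas the original update observes it only at the end. A random end time lets the update sample the whole run. Schedule B does the same deterministically. In both schedules the runs start from rest and are longer for smaller $\eta_k$. The experiments in~\cite{lt} use a short fixed length and carry the state from the first run into the second.

\textbf{Learning rates and scaling.} We hold $\eta_H$ constant while $\eta_k$ becomes small. This separation was proposed heuristically in~\cite{lin}; the experiments in~\cite{lt} use a fixed ratio. We also hold $\vs$ fixed, as the objective does. The rescaling $\vs\gets\mathrm{diag}(H)$ in~\cite{lt} changes the objective at each iteration, and we do not analyze it.

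\section{Convergence of Dictionary Learning}

For $D\ge0$, the squared KKT residual of the $\ell_1$ problem is
\[
\cR(D)=\min_{\va^{(1)},\dots,\va^{(P)}\in[0,R]^N}\ \Big\|\min\Big(D,\frac1P\sum_p\nabla_Dl_0\Big)\Big\|^2+\frac1P\sum_p\big\|\min(\va^{(p)},\nabla_{\va}l_0)\big\|^2 .
\]
The gradients are taken at $(D,\vx^{(p)},\va^{(p)})$, and the inner minima are entrywise. The set $\cK=\{D\ge0:\cR(D)=0\}$ consists of the dictionaries that satisfy the KKT conditions together with some choice of optimal codes. Both theorems below hold for every $\kappa\in(0,1)$, every set of non-negative images and all non-negative initial weights.

\begin{theorem}\label{thm:as}
Under Schedule A, almost surely $\dist(D_k,\cK)\to0$, the values $f(D_k)$ converge, and $F_k^T-B_k\to0$.
\end{theorem}

\begin{theorem}\label{thm:rate}
Under Schedule B, $f$ is differentiable and
\[
\frac1K\sum_{k\le K}\Ex\|\min(D_k,\nabla f(D_k))\|^2\le\frac C{\lambda_3^2\sqrt K}.
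\]
With $\lambda_3=K^{-1/8}$, the residual of the $\ell_1$ problem satisfies $\frac1K\sum_{k\le K}\Ex\,\cR(D_k)\le CK^{-1/4}$. The total running time of the network is $O(K^2)$.
\end{theorem}

For fixed $\lambda_3$, the order $K^{-1/2}$ matches the standard guarantee for centralized projected stochastic gradient descent with exact codes~\cite{dd}. The problem is non-convex, and neither theorem asserts global optimality.

\section{Conclusion}

The lateral learning rule of Lin and Tang reduces the same quantity that bounds the error of the network's sparse code. This fact turns their conditional statement about one gradient into a convergence theorem for learning from arbitrary weights. We do not know whether the original updates also converge with deterministic run lengths, or with a fixed ratio $\eta_H/\eta_k$.

\appendix
\appendixpage

\section{Detailed Description of the Network}

Let $\vn(t)$ and $\vm(t)$ count the coding and input spikes in $[0,t)$. All state variables are taken left-continuous. For finite $R$, the $r$-th spike of coding neuron $i$ occurs at the first time, at least $1/R$ after the previous spike if there is one, at which the integral of its current from time $0$ is at least $r\theta_i$. This defines the network for all time, even if $\theta_i=0$.

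Write $(\cA\phi)(t)=\int_0^te^{-(t-u)}\phi(u)\,du$ and $\vy=\cA\vz\ge0$. Since $(\cA\phi)'=\phi-\cA\phi$,
\begin{equation}\label{eq:filter}
\cA\vn=\int_0^t\vz=\vn-\vz,\qquad \cA^2\vn=\int_0^t\vy=\cA\vn-\vy .
\end{equation}
The input currents are non-negative, so the input potentials $\mathbf p(t)$ lie in $[0,1]^M$. Let $\vrho(t)$ be the coding potentials. Integrating~\eqref{eq:currents} gives
\begin{equation}\label{eq:m}
\vm=(1-\gamma)t\vx+\gamma B\cA\vn-\mathbf p,\qquad
\vrho=-(1-\gamma)t\lambda_1\vs+F\cA\vm-W\cA\vn-\Theta\vn .
\end{equation}
Eliminating $\vm$ yields the exact identity
\begin{equation}\label{eq:exact}
\vrho=(1-\gamma)t(F\vx-\lambda_1\vs)-\Theta\vn-W\cA\vn+\gamma FB\cA^2\vn-F\boldsymbol\zeta,
\end{equation}
where $\boldsymbol\zeta=(1-\gamma)(1-e^{-t})\vx+\cA\mathbf p$ is bounded.

If a neuron's spikes are at least $1/R$ apart, its filtered spike train is at most $(1-e^{-1/R})^{-1}\le R+1$. So for finite $R$, the entries of $\vz$ and $\vy$ are at most $R+1$. The same bound holds for the coding rates over any window of length at least $1$. Hence
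\begin{equation}\label{eq:balance}
\begin{aligned}
\vm(t)&=(1-\gamma)t\vx+\gamma B\vn(t)+O(1),\\
\vrho(t)&=(1-\gamma)t(F\vx-\lambda_1\vs)-(H-\gamma FB)\vn(t)+O(1+\|H\|),
\end{aligned}
\end{equation}
with constants independent of $H$.

\section{Proof of Theorems}

\subsection{Theorem~\ref{thm:bounded}: boundedness under feedback}

Put $Z=\|\vz\|_1+\|\vy\|_1$ and $Y=\gamma FB$. In this proof $C$ depends on $\sigma$ in place of $R$. Note that $\theta_i\ge\sigma$.

Consider an interval $[t_0,t_0+\ell)$ with finitely many spikes, and let $N_i$ be the number fired by coding neuron $i$. Suppose $N_i\ge1$. Let $t$ be the last of these spike times, and let $\Delta$ denote increments from $t_0$ to $t$. Then $\rho_i(t)=\theta_i\ge\rho_i(t_0)$ and $\Delta n_i=N_i-1$. By~\eqref{eq:filter},
\begin{equation}\label{eq:incr}
\Delta\cA^2\vn\le\Delta\cA\vn+\vy(t_0),\qquad 0\le\Delta\cA\vn\le\Delta\vn+\vz(t_0).
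\end{equation}
Row $i$ of~\eqref{eq:exact} therefore gives
\[
\theta_iN_i\le C(1+\ell+Z(t_0))+\sum_j[Y_{ij}-W_{ij}]_+N_j ,
\]
which also holds if $N_i=0$. The coefficient of $N_j$ in the sum is $Y_{jj}$ for $i=j$ and $[-A_{ij}]_+$ otherwise. Summing over $i$, we get
\begin{equation}\label{eq:count}
\sigma\sum_jN_j\le C(1+\ell+Z(t_0)).
\end{equation}
With $t_0=0$, this and~\eqref{eq:m} show that spikes cannot accumulate in finite time.

Now apply~\eqref{eq:filter} and~\eqref{eq:incr} to the whole interval. For some $C_1\ge1$ independent of $t_0$ and $\ell$,
\[
\int_{t_0}^{t_0+\ell}Z\le2\sum_jN_j+2Z(t_0)\le C_1(1+\ell+Z(t_0)).
\]
Take $\ell=4C_1$. Averaging over the second half of the interval, we find $t_1\in[t_0+\ell/2,t_0+\ell]$ with $Z(t_1)\le(1+\ell+Z(t_0))/2$. Starting from $Z(0)=0$, we obtain times, spaced between $\ell/2$ and $\ell$ apart, at which $Z\le1+\ell$. Between these times, \eqref{eq:count} bounds $\vz$. So the input currents are bounded, the input spikes are uniformly separated, and $\vz^{\rm in}$ is bounded. Thus all currents are bounded by $C$.

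For the second claim, write $A=(1-\gamma)FB+(H-FB)$. As $FB\ge0$, we have $\sigma\ge(1-\gamma)\min_j(FB)_{jj}-\|H-FB\|_1$.

Finally, let $N=1$, $\sigma\le0$ and $F\vx>\lambda_1s_1$. If the currents were bounded, \eqref{eq:balance} would hold and give $\rho_1(t)\to\infty$. This contradicts $\rho_1\le\theta_1$. \qed

\subsection{Theorem~\ref{thm:code}: sparse coding with arbitrary weights}

The following lemma replaces the assumption on inter-spike intervals.

\begin{lemma}\label{lem:mono}
Let $\va$ be the coding rate over $[t-h,t)$, where $h\ge1$, and let $\va^*\in[0,R-1]^N$. Then $\vrho(t)^T(\va-\va^*)\ge-Ch$.
\end{lemma}
\begin{proof}
By~\eqref{eq:balance}, each $\rho_i$ varies by at most $C'h$ on $[t-h,t]$. If $\rho_i(t)<-C'h$, neuron $i$ is silent in the window, so $a_i=0\le a_i^*$. If $\rho_i(t)>\theta_i+C'h$, it fires as often as the refractory period allows, so $a_i\ge\lfloor Rh\rfloor/h\ge R-1\ge a_i^*$. In both cases $\rho_i(t)(a_i-a_i^*)\ge0$. In the remaining case $|\rho_i(t)|\le Ch$ and $|a_i-a_i^*|\le R+1$.
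\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Let $Q=D^TD+\lambda_3I$ and $\vq=D^T\vx-\lambda_1\vs$. Fix an optimal code $\va^*$ and put $\vnu=Q\va^*-\vq$. The KKT conditions say that $\vnu\ge0$ and $\vnu^T\va^*=0$, so
\begin{equation}\label{eq:gap}
\gap(\va)=\tfrac12(\va-\va^*)^TQ(\va-\va^*)+\vnu^T\va .
\end{equation}
Let $\va^j$ be the rate over $[(j-1)h,jh)$, and define
\[
\vdel_j=\sum_{r\le j}(\va^r-\va^*),\qquad
\vxi_j=\sum_{r\le j}\Big(\frac{E\va^r}{1-\gamma}+(F-D^T)(D\va^r-\vx)\Big),\qquad
w_j=\tfrac12\vdel_j^TQ\vdel_j .
\]
Since $H-\gamma FB=(1-\gamma)(FB+\lambda_3I)+E$, Equation~\eqref{eq:balance} becomes
\begin{equation}\label{eq:rho}
\frac{\vrho(jh)}{(1-\gamma)h}=-Q\vdel_j-j\vnu-\vxi_j+O(1/h).
\end{equation}
By convexity, $w_j-w_{j-1}\le\vdel_j^TQ(\va^j-\va^*)$. Lemma~\ref{lem:mono} and $\vnu^T\va^*=0$ now give
\begin{equation}\label{eq:energy}
w_j-w_{j-1}+j\,\vnu^T\va^j\le C-\vxi_j^T(\vdel_j-\vdel_{j-1}).
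\end{equation}

(a) Take $h=1$. Then $\|\vxi_j\|\le Cj(\|E\va_\gamma(j)\|+\omega)$. Put $u_0=0$ and $u_j=j\gap(\va_\gamma(j))$. By~\eqref{eq:gap}, $u_j=w_j/j+\vnu^T\vn(j)$. As $w_{j-1}\ge0$ and $w_0=0$,
\[
u_j-u_{j-1}\le\frac{w_j-w_{j-1}}j+\vnu^T\va^j\le C\Big(\frac1j+\|E\va_\gamma(j)\|+\omega\Big).
\]
Sum over $j\le T$ and divide by $T$.

(b) Let $\bar\delta=\max_{j\le J}\|\vdel_j\|$, attained at $j=r$, and let $v=\sum_{j\le J}\|\vxi_j-\vxi_{j-1}\|$. Summation by parts gives
\[
\Big|\sum_{j\le r}\vxi_j^T(\vdel_j-\vdel_{j-1})\Big|
=\Big|\sum_{j\le r}(\vxi_j-\vxi_{j-1})^T(\vdel_r-\vdel_{j-1})\Big|\le2\bar\delta v .
\]
Summing~\eqref{eq:energy} up to $r$ yields $\frac12\lambda_3\bar\delta^2\le CJ+2\bar\delta v$. Hence $\bar\delta^2\le C(J/\lambda_3+v^2/\lambda_3^2)$. Finally, $\va_\gamma(T)-\va^*=\vdel_J/J$, and $v^2\le CJ\sum_j(\|E\va^j\|^2+\omega^2)$ by the Cauchy--Schwarz inequality.
\end{proof}

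\begin{proof}[Proof of Corollary~\ref{cor}]
Here $\theta_i\ge\sigma\ge(1-\gamma)d/2$. By the bound in the proof of Theorem~\ref{thm:bounded}, the network coincides with one whose $R\le C$ satisfies~\eqref{eq:R}. Theorem~\ref{thm:code}(a) bounds the gap for integer $T$. Rounding $T$ changes the rates by $O(1/T)$, so the bound holds for all $T\ge1$.

By~\eqref{eq:gap}, $\|Q(\va_\gamma(T)-\va^*)\|\le C\epsilon_T$. Then~\eqref{eq:balance} gives $\|\vrho(T)/((1-\gamma)T)+\vnu\|\le C_2\epsilon_T$. So every neuron in $\mathcal I=\{i:\nu_i>C_2\|E\|^{1/2}\}$ eventually has negative potential and stops firing.

Obtain $\tilde\va$ from $\va_\gamma(T)$ by zeroing the entries in $\mathcal I$, which changes it by at most $c/T$. Obtain $\tilde\vnu$ from $\vnu$ by zeroing the entries outside $\mathcal I$. Define $\lambda_1\tilde\vs=\tilde\vnu-Q\tilde\va+D^T\vx$. Then $\tilde\va$ satisfies the KKT conditions for $\tilde\vs$, with slack $\tilde\vnu$. For large $T$,
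\[
\lambda_1(\tilde\vs-\vs)=(\tilde\vnu-\vnu)-Q(\tilde\va-\va^*)=O(\epsilon_T).\qedhere
\]
\end{proof}

\subsection{Theorem~\ref{thm:signals}: contrastive signals in finite time}

The vector $\ve_\gamma$ is the increment of $\vrho$ over the window, divided by $h$. So~\eqref{eq:balance} gives
\begin{align*}
\vb_\gamma&=(1-\gamma)\vx+\gamma B\va_\gamma+O(1/h),\\
\ve_\gamma&=(1-\gamma)(F\vx-\lambda_1\vs)-(H-\gamma FB)\va_\gamma+O((1+\|H\|)/h).
\end{align*}
Substitute the cases $\gamma=0$ and $\gamma=\kappa$ into~\eqref{eq:signals}. As in~\cite{lt}, the terms in $\va_0$ and in $F\vx-\lambda_1\vs$ cancel. \qed

\subsection{Theorem~\ref{thm:track}: gradients during learning}\label{app:track}

\textbf{Feedforward and feedback weights.} By~\eqref{eq:m}, $\vb_0\le\vx_k$ over the whole run, so $\vg_D\ge-\vx_k$. Each entry of $-G_k$ is therefore at most $\beta=(R+1)\max_p\|\vx^{(p)}\|/\kappa$. By induction, no entry of $F_k$ or $B_k$ exceeds the larger of its initial value and $\beta/\lambda_2$. Theorem~\ref{thm:signals} then gives, whatever $H_k$ is,
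\begin{equation}\label{eq:V}
V_k=\nabla_Dl(D_k,\vx_k,\va_k)+O(1/h_k).
\end{equation}
Hence $\|V_k\|\le C$, and $F_k$ and $B_k$ move by $O(\eta_k)$ in each step.

The asymmetry decays, as observed in~\cite{lt}. Indeed $[\cdot]_+$ is non-expansive, so
\begin{equation}\label{eq:omega}
\omega_{k+1}\le(1-\eta_k\lambda_2)\omega_k .
\end{equation}
Thus $\eta_k\lambda_2\omega_k^2\le\omega_k^2-\omega_{k+1}^2$, and $\sum_k\eta_k\omega_k^2\le\omega_1^2/\lambda_2$.

\textbf{Lateral weights.} The target $X_k=F_kB_k+(1-\kappa)\lambda_3I$ is non-negative and bounded, and $X_{k+1}-X_k=O(\eta_k)$. Put
\[
\Sigma_k=\frac1J\sum_j\va^j(\va^j)^T,\qquad \Pi_k=(1-2\eta_k\lambda_2)I-\eta_H\Sigma_k .
\]
By~\eqref{eq:steps}, $0\preceq\Pi_k\preceq(1-2\eta_k\lambda_2)I$. Theorem~\ref{thm:signals} gives $\Gamma_k=E_k\Sigma_k+O((1+\|E_k\|)/h_k)$. Projection cannot increase the distance to $X_{k+1}\ge0$. Therefore
\begin{equation}\label{eq:E}
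\begin{aligned}
\|E_{k+1}\|&\le\|(1-2\eta_k\lambda_2)(E_k+X_k)-\eta_H\Gamma_k-X_{k+1}\|\\
&\le\|E_k\Pi_k\|+C_3\eta_k+C_3(1+\|E_k\|)/h_k .
\end{aligned}
\end{equation}
So far we have used only $h_k\ge1$, and $C_3$ does not depend on $H_k$. Fix $C_0=\max(2,C_3/\lambda_2)$. Then
\[
\|E_{k+1}\|\le(1-\eta_k\lambda_2)\|E_k\|+(C_3+\lambda_2)\eta_k .
\]
Hence $\|E_k\|\le\max(\|E_1\|,1+C_3/\lambda_2)$, and $H_k$ is bounded.

Next, $\Pi_k^2\preceq\Pi_k\preceq I-\eta_H\Sigma_k$ and $\mathrm{tr}(E_k\Sigma_kE_k^T)=\varepsilon_k^2$. Squaring~\eqref{eq:E} gives
\[
\eta_H\varepsilon_k^2\le\|E_k\|^2-\|E_{k+1}\|^2+C\eta_k .
\]
Multiply by $\eta_k$ and sum. Since $\eta_k$ is non-increasing, $\sum_{k\le K}\eta_k(\|E_k\|^2-\|E_{k+1}\|^2)\le\eta_1\|E_1\|^2$. This proves~\eqref{eq:track}. Because the weights are bounded, Theorem~\ref{thm:code} now applies at every iteration with the same constant.

\textbf{Schedule A.} Condition on the past and on $\vx_k$, and write $L=L_k$. The trajectory $\va_\kappa(t)$, continued up to time $L^2$, is then fixed, and $T=h_k$ is independent of it. Put $\varepsilon(t)=\|E_k\va_\kappa(t)\|\le C$, so that $\varepsilon_k=\varepsilon(T)$. Hardy's inequality states that $\sum_{T\le n}(\frac1T\sum_{t\le T}c_t)^2\le4\sum_{t\le n}c_t^2$ for $c_t\ge0$. It gives
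\[
\Ex_T\Big(\frac1T\sum_{t\le T}\varepsilon(t)\Big)^2\le\frac4{L^2-L}\sum_{t\le L^2}\varepsilon(t)^2\le4\,\Ex_T[\varepsilon_k^2]+\frac CL .
\]
Also $((1+\log T)/T)^2\le C/L\le C\eta_k$. By Theorem~\ref{thm:code}(a), $\Ex[\gap_k^2]\le C\,\Ex[\varepsilon_k^2+\omega_k^2]+C\eta_k$. Now apply~\eqref{eq:track}.

\textbf{Schedule B.} By~\eqref{eq:track}, the average of $\varepsilon_k^2+\omega_k^2$ over $k\le K$ is at most $CK^{-1/2}$. By~\eqref{eq:V}, the gradient error is at most $C(\|\va_k-\va_k^*\|+1/h_k)$. Theorem~\ref{thm:code}(b) gives~\eqref{eq:graderr}. \qed

\subsection{Theorem~\ref{thm:as}: almost sure convergence}

We use the following special case of a theorem of Davis, Drusvyatskiy, Kakade and Lee.

\begin{appxthm}[{\cite[Theorem 3.2]{ddkl}}]\label{thm:ddkl}
Let $\mathcal X\subset\reals^n$ be closed, and let $\Phi$ be a set-valued map on $\mathcal X$ with convex values. Let $D_{k+1}=D_k+\eta_k(Y_k+\Xi_k)$ be a bounded sequence in $\mathcal X$, with $\eta_k>0$, $\sum\eta_k=\infty$, $\sum\eta_k^2<\infty$ and $Y_k$ bounded. Let $f:\reals^n\to\reals$ be continuous and bounded below. Suppose that
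\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(i)] $\sum_k\eta_k\Xi_k$ converges;
\item[(ii)] $\dist(Y_k,\Phi(\bar D))\to0$ along every subsequence on which $D_k\to\bar D$;
\item[(iii)] $f$ is non-increasing and non-constant along every locally absolutely continuous solution of $\dot D\in\Phi(D)$ on $[0,\infty)$ with $0\notin\Phi(D(0))$;
\item[(iv)] the complement of $f(\Phi^{-1}(0))$ is dense in $\reals$.
\end{enumerate}
Then every limit point of $D_k$ lies in $\Phi^{-1}(0)$, and $f(D_k)$ converges.
\end{appxthm}

Let $\cG_p(D)$ be the set of gradients $(D\va-\vx^{(p)})\va^T+\lambda_2D$, where $\va$ ranges over the optimal codes of $\vx^{(p)}$. These codes form a compact convex set, on which $D\va$ is constant by strict convexity of the squared norm. So $\cG_p(D)$ is compact and convex. On $\mathcal X=\{D\ge0\}$ define
\[
\cG(D)=\frac1P\sum_p\cG_p(D),\qquad \Phi(D)=-\cG(D)+\{U\ge0:\langle U,D\rangle=0\}.
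\]
Then $\Phi$ has convex values and $\Phi^{-1}(0)=\cK$. The function $f$ is non-negative and locally Lipschitz on $\reals^{M\times N}$, since the codes in~\eqref{eq:problem} may be confined to a fixed cube.

\textbf{Decomposition.} The numbers $c_k=\eta_k\Ex[\gap_k^2]$ are summable by Theorem~\ref{thm:track}. Put $\tau_k=(1/k+\sum_{j\ge k}c_j)^{1/4}$. Then $\tau_k\to0$ and $\sum c_k/\tau_k^2\le2(\sum c_k)^{1/2}$. By Markov's inequality,
\begin{equation}\label{eq:bad}
\sum_k\eta_k\mathbf 1\{\gap_k>\tau_k\}<\infty\quad\text{almost surely.}
\end{equation}
Let $\tilde\va_k=\va_k$ if $\gap_k\le\tau_k$, and let $\tilde\va_k$ be the optimal code of least norm otherwise. Put $\tilde V_k=\nabla_Dl(D_k,\vx_k,\tilde\va_k)$, and let $\bar V_k$ be its conditional expectation given the iterations before $k$. The projected step can be written as
\[
D_{k+1}=D_k+\eta_k(U_k-V_k),\qquad U_k\ge0,\quad \|U_k\|\le\|V_k\|,\quad \langle U_k,D_{k+1}\rangle=0 .
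\]
Take $Y_k=U_k-\bar V_k$, which is bounded, and $\Xi_k=\bar V_k-V_k$.

\textbf{Condition (i).} The partial sums of $\sum\eta_k(\bar V_k-\tilde V_k)$ form an $L^2$-bounded martingale, so they converge almost surely. By~\eqref{eq:V}, $\|\tilde V_k-V_k\|\le C(\eta_k+\mathbf 1\{\gap_k>\tau_k\})$. So $\sum\eta_k(\tilde V_k-V_k)$ converges absolutely, almost surely, by~\eqref{eq:bad}.

\textbf{Condition (ii).} Let $D_k\to\bar D$ along a subsequence. For each image and each possible run length, $\tilde\va_k$ lies in $[0,R+1]^N$ and has gap at most $\tau_k$. By compactness and continuity of $l$, its distance to the optimal codes at $\bar D$ tends to zero, uniformly over these choices. Each $\cG_p(\bar D)$ is convex, so $\dist(\bar V_k,\cG(\bar D))\to0$. Also $D_{k+1}\to\bar D$, so $U_k$ eventually vanishes on the support of $\bar D$. This proves (ii).

\textbf{Condition (iii).} At almost every $t$, both $D(\cdot)$ and $f(D(\cdot))$ are differentiable, and $\dot D=U-G$ with $G\in\cG(D)$, $U\ge0$ and $\langle U,D\rangle=0$. Fix the codes $\va^{(p)}$ that give $G$. The two functions
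\[
t'\mapsto\frac1P\sum_pl(D(t'),\vx^{(p)},\va^{(p)})-f(D(t')),\qquad t'\mapsto\langle U,D(t')\rangle
\]
are non-negative and vanish at $t$, so their derivatives vanish there. Hence
\[
\tfrac d{dt}f(D)=\langle G,\dot D\rangle=\langle G-U,\dot D\rangle=-\|\dot D\|^2 .
\]
If $f$ is constant along the solution, the solution is constant, and then $0\in\Phi(D(0))$.

\textbf{Condition (iv).} If $D\in\cK$, then $f(D)$ is the value of the polynomial $\frac1P\sum_pl(D,\vx^{(p)},\va^{(p)})$ at a KKT point $(D,\va^{(1)},\dots,\va^{(P)})$ in the non-negative orthant. This point is critical for the restriction of the polynomial to the coordinate subspace given by its support. There are finitely many such subspaces, so $f(\cK)$ has measure zero by Sard's theorem.

Theorem~\ref{thm:ddkl} thus applies almost surely. Since $D_k$ is bounded, $\dist(D_k,\cK)\to0$. Finally, $\omega_k\to0$ by~\eqref{eq:omega} and $\sum\eta_k=\infty$. \qed

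\subsection{Theorem~\ref{thm:rate}: rate of convergence}

Let $\va$ and $\va'$ be the optimal codes of one image for dictionaries $D$ and $D'$ in a fixed ball. Strong convexity and the two optimality conditions give
\[
\lambda_3\|\va-\va'\|^2\le\langle\nabla_\va l(D',\vx,\va')-\nabla_\va l(D,\vx,\va'),\va-\va'\rangle\le C\|D-D'\|\,\|\va-\va'\| .
\]
By Danskin's theorem, $\nabla f$ is the average of $\nabla_Dl$ at the optimal codes. It is therefore $\Lambda$-Lipschitz on the ball, with $\Lambda=C/\lambda_3\ge1$.

We now follow the Moreau envelope argument of~\cite{dd}, allowing for a bias. Put $\eta=K^{-1/2}$, $\tau=1/(2\Lambda)$ and
\[
\varphi(D)=\min_{Y\ge0}\Big\{f(Y)+\frac{\|Y-D\|^2}{2\tau}\Big\}.
\]
Let $\hat D_k$ attain this minimum at $D=D_k$, and put $d_k=\|\hat D_k-D_k\|/\tau$. For any $\tau\le\frac12$ we have $\|\hat D_k-D_k\|^2\le f(D_k)\le C$. So the ball can be chosen in advance to contain all $D_k$ and $\hat D_k$. Then
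\[
\langle\nabla f(D_k),\hat D_k-D_k\rangle\le f(\hat D_k)-f(D_k)+\tfrac\Lambda2\|\hat D_k-D_k\|^2\le-\tfrac\tau4d_k^2 .
\]
Projection is non-expansive, so
\[
\varphi(D_{k+1})\le f(\hat D_k)+\frac{\|\hat D_k-D_k+\eta V_k\|^2}{2\tau}\le\varphi(D_k)+\frac\eta\tau\langle V_k,\hat D_k-D_k\rangle+\frac{C\eta^2}{\lambda_3}.
\]
Let $\Ex_k$ denote expectation given the iterations before $k$, and let $\beta_k=\|\Ex_kV_k-\nabla f(D_k)\|$. Using $d_k\beta_k\le d_k^2/8+2\beta_k^2$, we obtain
\[
\Ex_k\varphi(D_{k+1})\le\varphi(D_k)-\frac\eta8d_k^2+2\eta\beta_k^2+\frac{C\eta^2}{\lambda_3}.
\]
By Jensen's inequality and~\eqref{eq:graderr}, the average of $\Ex\beta_k^2$ is at most $C\lambda_3^{-2}K^{-1/2}$. Since $0\le\varphi(D_k)\le C$, summing over $k$ gives the same bound for the average of $\Ex d_k^2$.

Optimality of $\hat D_k$ implies $\min(\hat D_k,\nabla f(\hat D_k)+(\hat D_k-D_k)/\tau)=0$. The entrywise minimum is $1$-Lipschitz in each argument, so
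\[
\|\min(D_k,\nabla f(D_k))\|\le(\tau+\Lambda\tau+1)d_k\le2d_k .
\]
This proves the first bound.

For the second, insert the optimal codes for $l$ into the definition of $\cR$. They satisfy $\min(\va,\nabla_\va l_0+\lambda_3\va)=0$, and $\nabla_Dl_0=\nabla_Dl$. Hence $\cR(D_k)\le\|\min(D_k,\nabla f(D_k))\|^2+C\lambda_3^2$. Now set $\lambda_3=K^{-1/8}$. The total running time is $2KJh_k=O(K^2)$. \qed

\section{Comparisons with Prior Work}

Table~\ref{tab} compares our results with those of~\cite{lt}. One estimate there is finer under its additional assumptions: its perturbation of $\vs$ is linear in $\|E\|$. Corollary~\ref{cor} is linear in $\|E\|$ for the objective gap, but gives a square root for $\vs$.

\begin{table}[h]
\centering
\begin{tabular}{|p{3.3cm}|p{3.6cm}|p{3.6cm}|p{4.2cm}|}
\hline
 & Lin and Tang~\cite{lt} & This work, $R=\infty$ & This work, finite $R$\\ \hline
Bounded currents & Assumed & Proved & Automatic\\ \hline
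Inter-spike intervals & Assumed bounded & No assumption & No assumption\\ \hline
Weights & $F^T=B$, $H\approx FB$ & $F^T=B$, $H\approx FB$ & Any non-negative\\ \hline
Code and signals & Asymptotic & Finite-time bounds & Finite-time bounds\\ \hline
Learning & Experiments & Not analyzed & Almost sure convergence (A); polynomial rate (B)\\ \hline
\end{tabular}
\caption{Guarantees for the feedback network.}\label{tab}
\end{table}

\end{document}
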